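# CoGLasso for Kronecker-Sum Inverse Covariance Estimation with an Arbitrary Sample Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

A Kronecker-sum inverse covariance matrix describes a $q\times p$ data matrix through a graph over its $p$ features and a graph over its $q$ samples. Often only the feature graph is of interest, and the sample graph is dense. Existing estimators nevertheless fit the two graphs jointly, and their single-matrix guarantees need both to be sparse. We show that the sample graph can be eliminated exactly. The resulting estimator, CoGLasso, minimizes a convex quadratic function of the feature graph alone, built from its commutator with the Gram matrix of the data. Its guarantees use one data matrix and assume neither sparsity nor a condition number bound for the sample graph. When the effective number of samples is $O(p)$, CoGLasso attains the minimax Frobenius rate of an oracle that knows the sample graph, after logarithmically many proximal gradient steps. We also find a phase transition for graph recovery. For bounded degree and $q\le cp$, an unknown sample graph costs only a constant factor. For $q\ge p^{1+\delta}$, no method can detect edges weaker than order $p^{-1/2}$, however large $q$ is.

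## 1. Introduction

A gene network is often estimated from a few hundred related individuals, each measured on thousands of genes. The dependence among individuals has to be accounted for, but it is a nuisance, and in a pedigree there is little reason for it to be sparse. The Kronecker-sum model of Kalaitzis et al. (2013) represents such data by an inverse covariance matrix $\Theta\oplus\Psi$, where $\Theta$ is the feature graph and $\Psi$ is the sample graph.

The likelihood couples the graphs through $\log|\Theta\oplus\Psi|$, and this coupling has shaped the work on the model. TeraLasso (Greenewald et al., 2019), EiGLasso (Yoon and Kim, 2021) and DNNLasso (Lin and Zhang, 2024) eigendecompose matrices of both sizes in every iteration. EiGLasso gains further speed by dropping the block of the Hessian that links the graphs. The statistical theory also treats the graphs together, so a dense sample graph spoils the guarantee for the feature graph.

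In this paper, we ask whether the feature graph can be learned from a single data matrix without learning the sample graph at all. Our answer has three parts.

First, we remove the coupling exactly. Let $S=Y^TY$ be the Gram matrix of the data, and consider
$$
g(X)=\tfrac12\|SX-XS\|_F^2+2\big(p\operatorname{tr}(SX)-\operatorname{tr}S\operatorname{tr}X\big).
$$
For every $\Psi$, the minimizers of $\mathbb Eg$ are precisely the matrices $\Theta+cI$ (Theorem 1). This is the known unidentifiable class of $\Theta$, so nothing identifiable in $\Theta$ is lost.

Second, we show that the $L_1$-regularized minimizer of $g$, which we call commutator graphical Lasso (CoGLasso), is rate-optimal. Let $d$ bound the number of non-zero elements in a row of $\Theta$, and let $m\le q$ be the effective number of samples, defined below. When $d\log p\lesssim m\lesssim p$, the Frobenius error is $O(\sqrt{pd\log p/m})$ (Theorem 4 and Corollary 5). A nodewise refinement recovers the graph exactly, without an incoherence condition (Theorem 6). For $m\ge d^2\log p$ and $d\le\sqrt p$, the Frobenius rate cannot be improved even if $\Psi$ is known. For bounded $d$, the same holds for the edge strength that we require (Theorem 7).

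Third, we show that some restriction on $m/p$ is inherent. For any $\delta>0$ and $q\ge p^{1+\delta}$, there are two well-conditioned feature graphs that differ by an edge of weight $c/\sqrt p$ and cannot be told apart when $\Psi$ is unknown (Theorem 8). They are easily told apart when $\Psi$ is known. Thus, for graph recovery, the sample graph is a free nuisance parameter up to $q\approx p$, and not for any larger power of $p$.

Section 2 reviews the model and earlier results. Section 3 introduces CoGLasso, and Section 4 analyzes its convergence. Section 5 proves the lower bounds, and Section 6 discusses what remains open.

## 2. Related Work

We observe $Y\in\mathbb R^{q\times p}$ with $\operatorname{vec}(Y)\sim\mathcal N(0,(\Theta\oplus\Psi)^{-1})$, where $\Theta\oplus\Psi=\Theta\otimes I_q+I_p\otimes\Psi\succ0$. The density of $Y$ is proportional to
$$
\exp\big(-\tfrac12\operatorname{tr}(\Theta Y^TY)-\tfrac12\operatorname{tr}(\Psi YY^T)\big).\tag{1}
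$$
The case of $n$ independent replicates is included, by stacking them and replacing $\Psi$ with $I_n\otimes\Psi$.

The pairs $(\Theta+cI,\Psi-cI)$ all give the same distribution. Our target is therefore $\Theta^\circ$, where $X^\circ=X-\frac1p\operatorname{tr}(X)I$. After a shift and a choice of units, any model satisfies
$$
I\preceq\Theta\preceq\kappa I,\qquad \Psi\succeq0,\tag{2}
$$
with $\kappa$ at most the condition number of $\Theta\oplus\Psi$. We treat $\kappa$ as a known constant and place no upper bound on $\Psi$. Let $\mathcal T(\kappa,d)$ be the set of $\Theta$ satisfying (2) with at most $d$ non-zero elements in each row. With $\psi_1,\dots,\psi_q$ the eigenvalues of $\Psi$, define the effective number of samples
$$
m=\sum_{i=1}^q\sigma_i^2,\qquad\sigma_i=(1+\psi_i)^{-1}.
$$
It is of order $q$ whenever $\Psi$ has bounded norm.

Rotating the rows of $Y$ to the eigenbasis of $\Psi$ does not change $S=Y^TY$. Hence
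$$
S=\sum_{i=1}^qy_iy_i^T,\qquad y_i\sim\mathcal N(0,W_i)\ \text{independent},\qquad W_i=(\Theta+\psi_iI)^{-1},\tag{3}
$$
and under (2) we have $\kappa^{-1}\sigma_iI\preceq W_i\preceq\sigma_iI$. The mean $W=\sum_iW_i$ of $S$ is the matrix that Yoon and Kim (2021) identified in the gradient of the likelihood. It has the eigenvectors of $\Theta$, but its eigenvalues are distorted by the unknown spectrum of $\Psi$. This difficulty is specific to the Kronecker sum. Under a Kronecker product, $\mathbb ES$ is a multiple of the feature covariance (Zhou, 2014).

The closest statistical results are those for TeraLasso. If $\Theta$ and $\Psi$ have $s_\Theta$ and $s_\Psi$ edges, the Frobenius bound of Greenewald et al. (2019) assumes a bounded condition number and
$$
n\min(p,q)^2\gtrsim(qs_\Theta+ps_\Psi+pq)\log(pq).
$$
This excludes $n=1$, and for dense $\Psi$ it requires $n\gtrsim p\log(pq)$. Their support recovery result for nonconvex penalties, and the sharper rates of Zhou and Greenewald (2023), also rely on sparsity of every factor. We know of no earlier single-matrix guarantee with a dense sample graph, and of no lower bound on the cost of an unknown one.

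Our loss combines two established ideas: conditioning on the sufficient statistic of a nuisance parameter (Andersen, 1970), and score matching (Hyvärinen, 2005; Lin et al., 2016). Score matching for Bingham-type distributions, in fixed dimension with independent observations, was studied by Mardia et al. (2016) and Nagai and Yano (2026). Approximate commutation with a covariance matrix has been used to learn graphs from stationary signals (Segarra et al., 2017; Shafipour and Mateos, 2020). Commutation alone cannot distinguish $\Theta$ from a function of $\Theta$. The linear term of $g$ is what makes this distinction.

We write $[X,X']=XX'-X'X$. For a matrix, $\|\cdot\|$ is the operator norm, $\|\cdot\|_{\max}$ is the largest absolute element, $\|\cdot\|_1$ and $\|\cdot\|_{1,\rm off}$ are the sums of all and of the off-diagonal absolute elements, and $\|\cdot\|_{1,\infty}$ is the largest $L_1$ norm of a row. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $\kappa$, and $p$ is larger than such a constant. Throughout,
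$$
A=S^\circ,\qquad N=p+m,\qquad\rho=\sqrt{\log p/m},\qquad\omega=N\sqrt{m\log p}.
$$

## 3. CoGLasso

We derive the loss in Section 3.1, give the estimator in Section 3.2, and describe its nodewise refinement in Section 3.3.

### 3.1 Eliminating the Sample Graph

By (1), the conditional distribution of $Y$ given $YY^T$ does not involve $\Psi$. It is supported on an orbit $\{YU:U\in O(p)\}$, with density proportional to $\exp(-\frac12\operatorname{tr}\Theta S)$. Its normalizing constant is awkward, but score matching along the rotations avoids it. Up to a constant factor, the score matching criterion is
$$
g(X)=\tfrac12\|[S,X]\|_F^2+2p\langle A,X\rangle,\qquad\nabla g(X)=[S,[S,X]]+2pA.
$$
We use this derivation only as motivation, and verify the properties of $g$ directly.

**Theorem 1.** *Let $\Theta\oplus\Psi\succ0$, and put $Z=A[A,\Theta]+pA$. Then $\mathbb EZ=0$ and $\nabla g(\Theta)=Z+Z^T$. For every symmetric $\Delta$,*
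$$
\mathbb Eg(\Theta+\Delta)-\mathbb Eg(\Theta)=\tfrac12\mathbb E\|[S,\Delta]\|_F^2\ \ge\ p\sum_{i=1}^q\big(\lambda_{\max}(\Theta)+\psi_i\big)^{-2}\,\|\Delta^\circ\|_F^2.\tag{4}
$$
*In particular, the minimizers of $\mathbb Eg$ are exactly the matrices $\Theta+cI$, $c\in\mathbb R$.*

**Proof.** For symmetric $B$, Wick's formula applied to (3) gives
$$
\mathbb E[SBS]=WBW+\sum_i\big(W_iBW_i+\operatorname{tr}(BW_i)W_i\big).
$$
Use this with $B=I$ and $B=\Theta$. Every $W_i$ commutes with $\Theta$, so
$$
\mathbb E\,S[S,\Theta]=\sum_i\big(\operatorname{tr}(W_i)\,\Theta W_i-\operatorname{tr}(\Theta W_i)\,W_i\big).
$$
On substituting $\Theta W_i=I-\psi_iW_i$, the terms with the factor $\psi_i$ cancel. What remains is $\operatorname{tr}(W)I-pW=-p\,\mathbb EA$. The matrix $\mathbb E[\operatorname{tr}(S)S]=\operatorname{tr}(W)W+2\sum_iW_i^2$ also commutes with $\Theta$, so $\mathbb EA[A,\Theta]=\mathbb ES[S,\Theta]$. Thus $\mathbb EZ=0$. Since $[A,\Theta]=[S,\Theta]$ is antisymmetric, $Z+Z^T=\nabla g(\Theta)$. The equality in (4) follows because $g$ is quadratic.

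For the inequality, we have $\|[yy^T,\Delta]\|_F^2=2\|y\|_2^2\|\Delta y\|_2^2-2(y^T\Delta y)^2$. Wick's formula then gives
$$
\mathbb E\|[y_iy_i^T-W_i,\Delta]\|_F^2=2\big(\operatorname{tr}W_i\operatorname{tr}(\Delta^2W_i)-(\operatorname{tr}\Delta W_i)^2\big)+\|[W_i,\Delta]\|_F^2.
$$
The first term equals $2\operatorname{tr}(W_i)\min_{t}\operatorname{tr}((\Delta-tI)^2W_i)$, which is at least $2p\lambda_{\min}(W_i)^2\|\Delta^\circ\|_F^2$. Summing these variances over the independent rows proves (4). ∎

The curvature in (4) comes from the fluctuations of $S$ rather than from its mean, and it grows with the number of features.

### 3.2 Estimation with the Commutator Loss

Given $R\ge\max(1,\|\Theta^\circ\|_{1,\infty})$, let
$$
\mathcal K=\{X=X^T:\ \operatorname{tr}X=0,\ \|X\|\le\kappa,\ \|X\|_{1,\infty}\le R\}.
$$
This convex set contains $\Theta^\circ$. For $\Theta\in\mathcal T(\kappa,d)$, one can take $R=\kappa\sqrt d$. The CoGLasso estimator is
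$$
\hat\Theta\in\operatorname*{argmin}_{X\in\mathcal K}\ g(X)+\lambda\|X\|_{1,\rm off}.\tag{5}
$$

**Algorithm 1 (CoGLasso).** Given $\lambda$ and $\Lambda$, set $X_0=0$ and iterate
$$
X_{t+1}=\operatorname*{argmin}_{X\in\mathcal K}\ \langle\nabla g(X_t),X\rangle+\tfrac\Lambda2\|X-X_t\|_F^2+\lambda\|X\|_{1,\rm off}.
$$

The gradient costs $O(p^2\min(p,q))$ operations once $S$ is formed, and no estimate of $\Psi$ appears. If $R$ is bounded, we may enlarge $\kappa$ to $R$, which makes the operator norm constraint redundant. Each step is then a quadratic program with identity Hessian, and no eigendecomposition is needed.

### 3.3 Nodewise Refinement

Let $a_j$ and $\theta_j$ be the $j$th columns of $A$ and $\Theta^\circ$. Then
$$
Ze_j=A(A\theta_j-r_j),\qquad r_j=\Theta^\circ a_j-pe_j.\tag{6}
$$
This suggests estimating $\theta_j$ by a sparse regression of $r_j$ on $A$. The response $r_j$ involves the unknown $\Theta^\circ$, so we split $a_j$ in two. For its small elements, the Frobenius accuracy of $\hat\Theta$ is enough. Its large elements have little total mass, and we handle them by iteration.

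Let $H_d$ keep the $d$ elements of a vector that are largest in absolute value, and set the others to zero.

**Algorithm 2 (Refinement).** The inputs are $\hat\Theta$, $d$, $\lambda$ and a level $\tau$.

1. Apply $H_d$ to each row of $\hat\Theta$ to obtain $\bar\Theta$. Clip the elements of $a_j$ to $[-\tau,\tau]$ to obtain $\bar a_j$, and put $b_j=a_j-\bar a_j$. Set $\tilde\theta_1=\dots=\tilde\theta_p=0$.
2. Repeat the following at least $\log_2m$ times. Form the matrix $B$ with $B_{kj}=(\tilde\theta_j)_k$ if $(\tilde\theta_k)_j\ne0$, and $B_{kj}=0$ otherwise. Then, for every $j$, set $\tilde\theta_j\leftarrow H_d(\check\theta_j)$, where
$$
\check\theta_j\in\operatorname*{argmin}_{\|\theta\|_1\le R}\ \tfrac12\big\|A\theta-(\bar\Theta\bar a_j+Bb_j-pe_j)\big\|_2^2+\lambda\|\theta\|_1 .
$$

The definition of $B$ is the "and" rule of Meinshausen and Bühlmann (2006).

## 4. Convergence Analysis

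We assume (2) throughout this section. We first study the Gram matrix, and then analyze the two algorithms.

### 4.1 Properties of the Gram Matrix

The trace of $S$ can be much larger than $pm$. The next lemma shows that the fluctuations of $S$ are still governed by $m$.

**Lemma 2.** *Let $F$ be a locally Lipschitz function of polynomial growth on symmetric matrices with the Frobenius norm.*

*(a) For $r\ge2$, $\ \|F(S)-\mathbb EF(S)\|_{L^r}\le C\sqrt{r(N+r)}\,\big\|\,\|\nabla F(S)\|_F\big\|_{L^{2r}}$.*

*(b) There is an event $\mathcal G$, not depending on $F$, with $\mathbb P(\mathcal G^c)\le e^{-3N}$ and the following property. If $F\ge0$ is 1-Lipschitz and $u\ge1$, then*
$$
\mathbb P\big(\mathcal G\cap\{|F(S)-\|F(S)\|_{L^2}|>Cu\sqrt N\}\big)\le2e^{-u^2}.
$$

*(c) If $M$ is symmetric and $\|M\|_F\le1$, then $\mathbb P(|\langle M,S-W\rangle|>x)\le2e^{-c\min(x^2/m,\,x)}$.*

**Proof.** Write $y_i=W_i^{1/2}z_i$ with $z=(z_i)$ standard Gaussian, and let $V$ be the matrix with rows $\sigma_i^{1/2}y_i^T$. The derivative of $S$ in the direction $(h_i)$ is $H^TV+V^TH$, where $H$ has rows $(\sigma_i^{-1/2}W_i^{1/2}h_i)^T$. Since $W_i\preceq\sigma_iI$, the derivative of $z\mapsto S$ has norm at most $2\|V\|$.

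The $i$th row of $V$ has covariance at most $\sigma_i^2I$. Adding independent Gaussian rows to make up the difference can only increase $\mathbb E\|V\|$. Gordon's form of Chevet's inequality therefore gives $\mathbb E\|V\|\le\sqrt m+\sqrt p\le\sqrt{2N}$ (see Vershynin, 2018). Also, $\|V\|$ is 1-Lipschitz in $z$. Hence $\|\,\|V\|\,\|_{L^{2r}}\le C\sqrt{N+r}$, and the set $\mathcal G=\{\|V\|\le4\sqrt N\}$, which is convex in $z$, has probability at least $1-e^{-3N}$.

The Maurey–Pisier inequality states that $\|f-\mathbb Ef\|_{L^r}\le C\sqrt r\,\|\,\|\nabla f\|_2\|_{L^r}$ for a function $f$ of a standard Gaussian vector (Pisier, 1986). Together with the Cauchy–Schwarz inequality, it gives (a).

For (b), $F(S)$ is $8\sqrt N$-Lipschitz in $z$ on $\mathcal G$. Extend it to a function $\tilde F$ on the whole space with the same Lipschitz constant. By (a) and Gaussian concentration, both $F(S)$ and $\tilde F$ have variance at most $CN$. They agree on $\mathcal G$, so by Chebyshev's inequality $\mathbb E\tilde F$, $\mathbb EF(S)$ and $\|F(S)\|_{L^2}$ are within $C\sqrt N$ of each other. Gaussian concentration for $\tilde F$ now gives (b).

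Part (c) is the Hanson–Wright inequality for the block-diagonal matrix with blocks $W_i^{1/2}MW_i^{1/2}$. Its squared Frobenius norm is at most $m$, and its operator norm is at most 1. ∎

Let $\mathcal D$ be the set of traceless symmetric $\Delta$ with $\|\Delta\|\le2\kappa$ and $\|\Delta\|_{1,\infty}\le2R$. It contains $\mathcal K-\mathcal K$. Put $\mu=pm/\kappa^2$.

**Lemma 3.** *If $m\ge R^2\log p$, the following hold with probability at least $1-Cp^{-3}$.*

*(i) $\|Z\|_{\max}\le C\omega$.*

*(ii) $\|Av\|_2^2\le CN(m\|v\|_2^2+\log p\,\|v\|_1^2)$ for all $v$.*

*(iii) If also $C\log p\le m\le p$, then $\|Av\|_2^2\ge cpm\|v\|_2^2-Cp\log p\,\|v\|_1^2$ for all $v$, and $\|a_j\|_2^2\ge cpm$ for all $j$.*

*(iv) For all $\Delta\in\mathcal D$,*
$$
\mu\|\Delta\|_F^2-C\omega\|\Delta\|_1\ \le\ \|[S,\Delta]\|_F^2\ \le\ CNm\|\Delta\|_F^2+C\omega\|\Delta\|_1 .
$$

**Proof.** The eigenvalues of $W$ lie in an interval of length $\sum_i\big((1+\psi_i)^{-1}-(\kappa+\psi_i)^{-1}\big)\le\kappa m$. Thus
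$$
\|W^\circ\|\le\kappa m.\tag{7}
$$
For a unit vector $v$,
$$
\mathbb E\|(S-W)v\|_2^2=\sum_i\big(\operatorname{tr}(W_i)\,v^TW_iv+v^TW_i^2v\big)\in[pm/\kappa^2,\,2pm].
$$
Also $\operatorname{Var}(\operatorname{tr}S/p)\le2m/p$. It follows that
$$
cpm\le\mathbb E\|Av\|_2^2\le CNm.\tag{8}
$$

(i) Let $r=\lceil6\log p\rceil\le Cm$. By (8) and Lemma 2(a), $\|\,\|Av\|_2\|_{L^{2r}}\le C\sqrt{Nm}$ for unit $v$. Each element of $A[A,\Theta]$ is the difference of two terms of the form $F=v^TAMAv'$, with $v$, $v'$ and $M$ deterministic and of norm at most $\kappa$. Since $\|\nabla F\|_F\le C(\|Av\|_2+\|Av'\|_2)$, Lemma 2(a) gives $\|F-\mathbb EF\|_{L^r}\le C\omega$. By Markov's inequality, $|F-\mathbb EF|\le C\omega$ except with probability $p^{-6}$. By Lemma 2(c), the same is true of each centered element of $pA$. As $\mathbb EZ=0$, a union bound proves (i).

(ii) and (iii) We use Maurey's sampling argument, as in Oliveira (2016). At most $(2p)^k$ vectors $w$ are sums of $k$ signed coordinate vectors. Apply Lemma 2(b) with $u^2=6k\log p$. With the required probability, for all $k\ge1$ and all such $w$,
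$$
\big|\,\|Aw\|_2-(\mathbb E\|Aw\|_2^2)^{1/2}\big|\le C\sqrt{Nk\log p}\,\|w\|_2.\tag{9}
$$
Given $v\ne0$, let $\hat v$ be the average of $k$ independent copies of $\|v\|_1\operatorname{sign}(v_J)e_J$, where $J=j$ with probability $|v_j|/\|v\|_1$. Then $\hat v$ is a multiple of some $w$. With $\mathbb E'$ denoting the expectation over this sampling,
$$
0\le\mathbb E'\|\hat v\|_2^2-\|v\|_2^2\le\frac{\|v\|_1^2}k,\qquad0\le\mathbb E'\|A\hat v\|_2^2-\|Av\|_2^2\le\max_j\|a_j\|_2^2\,\frac{\|v\|_1^2}k.
$$
For $k=\lceil m/\log p\rceil$, (8) and (9) give $\|A\hat v\|_2^2\le CNm\|\hat v\|_2^2$, and (ii) follows. For (iii), take $k=\lceil c_1m/\log p\rceil$ with $c_1$ small. Then (8) and (9) give $\|A\hat v\|_2^2\ge cpm\|\hat v\|_2^2$. The case $k=1$ gives $cpm\le\|a_j\|_2^2\le Cpm$, and (iii) follows.

(iv) We have $\|[S,\Delta]\|_F\le2\|A\Delta\|_F$ and $NR\log p\le\omega$. Summing (ii) over the columns proves the upper bound, in fact for every symmetric $\Delta$ with $\|\Delta\|_{1,\infty}\le4R$.

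For the lower bound, round each element of $\Delta$ toward zero to a multiple of $\rho$. Partition $\mathcal D$ into cells according to the result. At most $(2p^2)^\ell$ rounded matrices have $L_1$ norm $\ell\rho$. In each cell, fix a member $\Delta'$ whose $L_1$ norm is at most twice the infimum over the cell. In the cell with $\ell=0$, take $\Delta'=0$.

The function $S\mapsto\|[S,\Delta']\|_F$ is $4\kappa$-Lipschitz. By (4), its second moment is at least $2\mu\|\Delta'\|_F^2$. Apply Lemma 2(b) with $u^2=8\ell\log p$. With the required probability, in every cell,
$$
\|[S,\Delta']\|_F\ge\sqrt{2\mu}\,\|\Delta'\|_F-C\sqrt{N\ell\log p}.
$$
Now let $\Delta$ lie in the cell of $\Delta'$, and put $D=\Delta-\Delta'$. Since $\ell\rho\le\|\Delta\|_1$, we have $N\ell\log p\le\omega\|\Delta\|_1$. Moreover, $\|D\|_{\max}\le2\rho$ and $\|D\|_1\le3\|\Delta\|_1$, so $\|D\|_F^2\le6\rho\|\Delta\|_1$. As $Nm\rho=\omega$, the upper bound shows that $\|[S,D]\|_F^2$ and $\mu\|D\|_F^2$ are both at most $C\omega\|\Delta\|_1$. By the triangle inequality,
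$$
\sqrt{2\mu}\,\|\Delta\|_F\le\|[S,\Delta]\|_F+C\sqrt{\omega\|\Delta\|_1}.
$$
Squaring completes the proof. ∎

### 4.2 Convergence of CoGLasso

The next theorem bounds the statistical error and the optimization error together, in the manner of Agarwal et al. (2012).

**Theorem 4.** *Suppose that $\Theta$ has at most $s$ non-zero elements, that $\Psi\succeq0$ is arbitrary, and that $m\ge R^2\log p$. With probability at least $1-p^{-2}$, the following holds for all $\lambda\ge C\omega$ and $\Lambda\ge CNm$. Every solution of (5) satisfies*
$$
\|\hat\Theta-\Theta^\circ\|_F\le4\lambda\sqrt s/\mu,
$$
*and the iterates of Algorithm 1 satisfy*
$$
\|X_t-\Theta^\circ\|_F^2\le Cp\Big(1+\frac\mu{2\Lambda}\Big)^{-t}+\frac{16\lambda^2s}{\mu^2}.
$$

**Proof.** We work on the event of Lemma 3. Choose $\omega'=C\omega$ large enough to bound $\|\nabla g(\Theta^\circ)\|_{\max}$ and the coefficients of $\|\Delta\|_1$ in Lemma 3(iv). We may assume that $\lambda\ge3\omega'$, and that $\Lambda$ exceeds both $\mu$ and the coefficient $CNm$ in Lemma 3(iv). Write
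$$
\Delta_t=X_t-\Theta^\circ,\quad x_t=\|\Delta_t\|_F,\quad\ell_t=\|\Delta_t\|_1,\quad D=X_{t+1}-X_t,\quad Q(\Delta)=\|[S,\Delta]\|_F^2.
$$
Optimality of $X_{t+1}$, tested against $\Theta^\circ\in\mathcal K$, gives
$$
\big\langle\nabla g(\Theta^\circ)+[S,[S,\Delta_t]]+\Lambda D,\ \Delta_{t+1}\big\rangle+\lambda\big(\|X_{t+1}\|_{1,\rm off}-\|\Theta^\circ\|_{1,\rm off}\big)\le0.
$$
The first inner product is at least $-\omega'\ell_{t+1}$. The second equals $\frac12(Q(\Delta_t)+Q(\Delta_{t+1})-Q(D))$, which by Lemma 3(iv) is at least
$$
\tfrac12\big(\mu x_{t+1}^2-\Lambda\|D\|_F^2-2\omega'\ell_{t+1}-\omega'\ell_t\big).
$$
The third equals $\frac\Lambda2(x_{t+1}^2-x_t^2+\|D\|_F^2)$. The support of $\Theta$ contains the diagonal, so the penalty term is at least $\lambda(\ell_{t+1}-2\sqrt s\,x_{t+1})$. Adding these bounds,
$$
(\Lambda+\mu)x_{t+1}^2+2\omega'\ell_{t+1}\le\Lambda x_t^2+\omega'\ell_t+4\lambda\sqrt s\,x_{t+1}.\tag{10}
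$$
This argument applies to any $X_t\in\mathcal K$. A solution of (5) is a fixed point of the iteration, and for it (10) gives $\mu x^2\le4\lambda\sqrt s\,x$. This is the first claim.

For the second claim, put $\Phi_t=\Lambda x_t^2+\omega'\ell_t$, and use $4\lambda\sqrt s\,x\le\frac\mu2x^2+8\lambda^2s/\mu$ in (10). This gives
$$
\Big(1+\frac\mu{2\Lambda}\Big)\Phi_{t+1}\le\Phi_t+\frac{8\lambda^2s}\mu.
$$
Finally, $\Phi_0/\Lambda\le\kappa^2p+\omega'Rp/\Lambda\le Cp$, because $\omega R\le Nm$. Iterating the recursion proves the claim. ∎

**Corollary 5.** *Let $\Theta\in\mathcal T(\kappa,d)$, let $\Psi\succeq0$ be arbitrary, and suppose $m\ge\kappa^2d\log p$. Take $R=\kappa\sqrt d$, $\lambda=C\omega$ and $\Lambda=CNm$. With probability at least $1-p^{-2}$,*
$$
\|\hat\Theta-\Theta^\circ\|_F\le C\Big(1+\frac mp\Big)\sqrt{\frac{pd\log p}m}.
$$
*If $m=O(p)$, Algorithm 1 attains this bound after $O(\log m)$ iterations.*

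**Proof.** Apply Theorem 4 with $s=pd$, noting that $\Lambda/\mu\le C(1+m/p)$. ∎

When $p\asymp q$ and $\Theta\oplus\Psi$ is well conditioned, the corollary applies to both $Y$ and $Y^T$. Two sparse graphs are then estimated from one data matrix by two independent programs.

### 4.3 Graph Recovery

**Theorem 6.** *There are constants $C_0$ and $C_1$, depending only on $\kappa$, with the following property. Let $\Theta\in\mathcal T(\kappa,d)$, let $\Psi\succeq0$ be arbitrary, and suppose*
$$
C_0\,d\log p\le m\le\frac p{C_0\,d}.
$$
*Run Algorithm 2 with $R$, $\lambda$ and $\hat\Theta$ as in Corollary 5, and with $\tau=C_1\sqrt{m\log(ed)}$. With probability at least $1-p^{-2}$,*
$$
\max_j\|\tilde\theta_j-\theta_j\|_2\le\varepsilon^*:=C\,d\sqrt{\frac{\log(ed)\log p}m}.
$$
*If every edge has absolute weight greater than $2\varepsilon^*$, thresholding at $\varepsilon^*$ recovers the graph and the signs of its edges.*

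**Proof.** We first show that for any fixed $\eta>0$, we can choose $C_1$ and then $C_0$ so that
$$
\max_j\|b_j\|_2\le\eta\sqrt{pm/d}\tag{11}
$$
with probability at least $1-Cp^{-3}$. The norm $\|b_j\|_2$ is the distance from $a_j$ to the cube $[-\tau,\tau]^p$, so it is a 1-Lipschitz function of $S$. Write $a_j=W^\circ e_j+\xi$. By (7),
$$
\|b_j\|_2\le\kappa m+\Big(\sum_k\xi_k^2\,\mathbf 1\{|\xi_k|>\tau\}\Big)^{1/2}.
$$
Each $\xi_k$ satisfies Lemma 2(c), and $m\ge\log(ed)$. By the Cauchy–Schwarz inequality, $\mathbb E\xi_k^2\mathbf 1\{|\xi_k|>\tau\}\le Cm(ed)^{-2cC_1}$. Lemma 2(b) and a union bound now give
$$
\max_j\|b_j\|_2\le\kappa m+C\sqrt{pm}\,(ed)^{-cC_1}+C\sqrt{N\log p}.
$$
This implies (11). From now on, we work on this event and on the event of Lemma 3.

Consider one round of the algorithm. Let $D$ be the matrix with columns $\tilde\theta_j-\theta_j$ at the start of the round, and let $\varepsilon$ be the largest norm of these columns. The response used for node $j$ is $r_j+w_j$, where
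$$
w_j=(\bar\Theta-\Theta^\circ)\bar a_j+(B-\Theta^\circ)b_j.
$$

Applying $H_d$ at most doubles the distance to a $d$-sparse vector. Each row of $\bar\Theta-\Theta^\circ$ has at most $2d$ non-zero elements, so Corollary 5 gives
$$
\|(\bar\Theta-\Theta^\circ)\bar a_j\|_2^2\le8d\tau^2\|\hat\Theta-\Theta^\circ\|_F^2\le Cpm\,d^2\rho^2\log(ed).
$$

By the definition of $B$, we have $|(B-\Theta^\circ)_{kj}|\le|D_{kj}|+|D_{jk}|$. Also, $B-\Theta^\circ$ is supported on a symmetric pattern with at most $2d$ elements in each row. A matrix with this pattern and column norms at most $\varepsilon$ has operator norm at most $\sqrt{2d}\,\varepsilon$, by the Cauchy–Schwarz inequality in each row. Hence $\|B-\Theta^\circ\|\le2\sqrt{2d}\,\varepsilon$. With (11), we obtain
$$
\|w_j\|_2/\sqrt{pm}\le Cd\rho\sqrt{\log(ed)}+3\eta\varepsilon.\tag{12}
$$

Let $h=\check\theta_j-\theta_j$. Compare the objective at $\check\theta_j$ with its value at the feasible point $\theta_j$. Using (6) and Lemma 3(i),
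$$
\tfrac12\|Ah\|_2^2\le C\omega\|h\|_1+\|Ah\|_2\|w_j\|_2+\lambda\big(2\sqrt d\,\|h\|_2-\|h\|_1\big).
$$
Since $\|h\|_1\le2R$ and $pR\log p\le\omega$, Lemma 3(iii) gives $\|Ah\|_2^2\ge cpm\|h\|_2^2-C\omega\|h\|_1$. The term $-\lambda\|h\|_1$ absorbs the other multiples of $\|h\|_1$. Therefore $cpm\|h\|_2^2\le\|w_j\|_2^2+2\lambda\sqrt d\,\|h\|_2$, and
$$
\|h\|_2\le C\big(\sqrt d\,\rho+\|w_j\|_2/\sqrt{pm}\big).
$$
The constant here does not depend on $C_1$. Choose $\eta$ small and use (12). After $H_d$ is applied, the new error is at most $Cd\rho\sqrt{\log(ed)}+\varepsilon/2$. The initial error is at most $\kappa$, so $\log_2m$ rounds suffice. ∎

The proofs are unchanged if $\lambda$, $\Lambda$ and $\tau$ exceed their prescribed values by bounded factors. When $C\log p\le m\le p$, Lemma 3(ii) and (iii) show that $\|A\|_F^2/p^2$ is within a constant factor of $m$. In this range, the tuning parameters therefore need no prior knowledge of $\Psi$.

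## 5. Lower Bounds

### 5.1 Known Sample Graph

The following bound is a standard application of Fano's inequality. It shows that $m$ is the right notion of sample size for every $\Psi$.

**Theorem 7.** *Let $2\le d\le\sqrt p$, and let $\Psi\succeq0$ be known, with $m\ge d^2\log p$. There is a finite subset of $\mathcal T(2,d)$, in which every edge has weight $c\sqrt{\log p/m}$, with the following properties. Every estimator of the graph is wrong with probability at least $1/2$ for some member. Every estimator of $\Theta^\circ$ has Frobenius error at least $c\sqrt{pd\log p/m}$ with probability at least $1/2$ for some member.*

**Proof.** Put $k=d-1$ and $b=\lfloor p/(2k)\rfloor\ge\sqrt p/4$. Take $k$ left groups and $k$ right groups of $b$ nodes each, and join each left group to each right group by a perfect matching. Such a graph has maximum degree $k$ and $J=k^2b\ge pd/8$ edges.

A uniform matching contains $r$ given edges with probability at most $(b-r)!/b!\le(e/b)^r$. Hence at most a fraction $2^J(e/b)^{J/2}$ of these graphs share $J/2$ or more edges with a given one. A greedy choice yields a family of logarithmic size at least $cJ\log p$ in which any two graphs share fewer than $J/2$ edges.

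For a graph with adjacency matrix $G$, let $\Theta=\frac32I+aG$, where $a=c_1\rho$ and $c_1\le1/2$. Since $ak\le1/2$, we have $\Theta\in\mathcal T(2,d)$. Distinct members satisfy $2Ja^2\le\|\Theta-\Theta'\|_F^2\le4Ja^2$. The eigenvalues of $W_i^{1/2}(\Theta'+\psi_iI)W_i^{1/2}$ lie in $[\frac12,2]$. Thus the Kullback–Leibler divergence between the two distributions of $Y$ is at most
$$
C\sum_i\|W_i^{1/2}(\Theta-\Theta')W_i^{1/2}\|_F^2\le Cm\cdot4Ja^2=4Cc_1^2J\log p.
$$
For small $c_1$, Fano's inequality gives both claims. ∎

### 5.2 Unknown Sample Graph with Many Samples

We now show that oracle performance is impossible once $q$ is a larger power of $p$. We change one eigenvalue of $\Theta$, and move the spectrum of $\Psi$ so as to hide the change. This is a form of the moment-matching method (see Cai and Low, 2011). In this subsection, constants depend only on $\delta$.

**Theorem 8.** *For every $\delta>0$ there are $c>0$ and $p_0$ such that the following holds for $p\ge p_0$ and $q\ge p^{1+\delta}$. There are $\Theta_0,\Theta_1\in\mathcal T(3,3)$ and distributions $\pi_0,\pi_1$ on $\{\Psi:0\preceq\Psi\preceq I\}$ such that:*

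- *the graph of $\Theta_1$ is the graph of $\Theta_0$ with one edge added, and all edges have absolute weight at least $c/\sqrt p$;*
- *the distributions of $Y$ under $(\Theta_0,\Psi\sim\pi_0)$ and $(\Theta_1,\Psi\sim\pi_1)$ are within total variation distance $1/4$.*

*Consequently, every estimator of the graph is wrong with probability at least $3/8$ for some pair $(\Theta,\Psi)$ of this kind.*

**Proof.** *The feature graphs.* Let
$$
\Theta(t)=\operatorname{diag}(P,3I_{p-3})+t\,vv^T,\qquad P=\begin{pmatrix}2&2^{-1/2}&0\\2^{-1/2}&2&2^{-1/2}\\0&2^{-1/2}&2\end{pmatrix},\qquad v=\frac{e_1-e_3}{\sqrt2},
$$
for $0\le t\le1/2$. The vector $v$ is an eigenvector of $\Theta(t)$ with eigenvalue $2+t$, and all other eigenvalues are 1 or 3. We have $\Theta(t)\in\mathcal T(3,3)$ and $\Theta(t)_{13}=-t/2$.

*The sample graphs.* Fix an integer $K\ge4(1+\delta)/\delta$, and put $L=2K+4$. Write $q=n_1+\dots+n_L$ with $n_l\in\{\lfloor q/L\rfloor,\lceil q/L\rceil\}$. The matrix $\Psi$ will have eigenvalue $\psi_l(t)$ with multiplicity $n_l$. Start from $\psi_l(0)=l/(L+1)$, and let the derivatives $\gamma_l=\psi_l'(t)$ solve
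$$
\sum_ln_l\gamma_l(\theta+\psi_l)^{-j}=0\qquad(\theta\in\{1,3\},\ 1\le j\le K+1),\tag{13}
$$
$$
\sum_ln_l(1+\gamma_l)(2+t+\psi_l)^{-j}=0\qquad(j=1,2).\tag{14}
$$
This is an $L\times L$ linear system, and it is nonsingular when the $\psi_l$ are distinct. Indeed, a nontrivial combination of its $L$ rational functions has a non-zero numerator of degree at most $L-1$, so it cannot vanish at $L$ points.

The ratios $n_l/n_1$ lie in $[\frac12,2]$. Hence the solution is smooth and bounded on a fixed neighborhood of the starting point, uniformly in $p$ and $q$. The differential equation thus has a solution for $0\le t\le t_0(\delta)$, with $\psi_l(t)\in[0,1]$ and $|\gamma_l|\le C$.

*The characteristic function of $S$.* Put $W_l=(\Theta(t)+\psi_l(t)I)^{-1}$, and let $D_l=vv^T+\gamma_lI$ be the derivative of $W_l^{-1}$. By (3), $S$ is a sum of independent $\mathrm{Wishart}(n_l,W_l)$ matrices. For symmetric $T$, let
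$$
\varphi_t(T)=\mathbb Ee^{\mathrm i\operatorname{tr}TS}=\prod_l\det(I-2\mathrm iW_lT)^{-n_l/2},\qquad\Gamma_l=(W_l^{-1}-2\mathrm iT)^{-1}.
$$
Then $\partial_t\varphi_t=-\frac12\varphi_t\sum_ln_l\operatorname{tr}D_l(\Gamma_l-W_l)$. The resolvent identity gives the exact expansion
$$
\Gamma_l-W_l=\sum_{k=1}^K(2\mathrm iW_lT)^kW_l+(2\mathrm iW_lT)^{K+1}\Gamma_l.\tag{15}
$$
The terms with $k=1$ contribute nothing, because $\sum_ln_lW_lD_lW_l=0$ by (13) and (14) with $j=2$.

For $2\le k\le K$, write $W_l=W_l^\perp+(2+t+\psi_l)^{-1}vv^T$ and $D_l=\gamma_lI+vv^T$, and expand $\operatorname{tr}D_l(W_lT)^kW_l$. One term contains no factor $vv^T$. It equals $\gamma_l$ times a linear combination, with coefficients independent of $l$, of products of $k+1$ factors $(1+\psi_l)^{-1}$ and $(3+\psi_l)^{-1}$. By partial fractions and (13), it vanishes when multiplied by $n_l$ and summed over $l$. By cyclicity of the trace, each of the boundedly many other terms has the form
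$$
v^TB_0TB_1\cdots TB_kv,\qquad\|B_j\|\le C,\tag{16}
$$
with $B_j$ deterministic and independent of $T$.

*From Fourier transforms to total variation.* Let $\nu=\lfloor\lfloor q/L\rfloor/(K+2)\rfloor$. Then $\nu\asymp q$, and $\nu\ge2p+6$ for $p\ge p_0$. By splitting the groups of rows, we can write $S$ as a sum of independent matrices that include $V_1,\dots,V_{K+1}\sim\mathrm{Wishart}(\nu,W_1)$ and $U_l\sim\mathrm{Wishart}(\nu,W_l)$ for each $l$. Define
$$
\zeta_j=\tfrac12\big(W_1^{-1}-(\nu-p-1)V_j^{-1}\big).
$$
Tilting a $\mathrm{Wishart}(\nu,M)$ matrix $V$ by $e^{\operatorname{tr}XV}$ changes its scale to $(M^{-1}-2X)^{-1}$. Apply the formulas for the mean of a Wishart matrix and of its inverse, and continue analytically to $X=\mathrm iT$. This gives
$$
\mathbb E[\zeta_je^{\mathrm i\operatorname{tr}TV_j}]=\mathrm iT\,\mathbb Ee^{\mathrm i\operatorname{tr}TV_j},\qquad\mathbb E[U_le^{\mathrm i\operatorname{tr}TU_l}]=\nu\Gamma_l\,\mathbb Ee^{\mathrm i\operatorname{tr}TU_l}.
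$$
In each remaining term of $\partial_t\varphi_t$, replace the successive factors $\mathrm iT$ by $\zeta_1,\zeta_2,\dots$, and replace $\Gamma_l$ by $U_l/\nu$. By independence and multilinearity, we obtain a real random variable $\xi_t$, not depending on $T$, such that
$$
\partial_t\varphi_t(T)=\mathbb E\big[\xi_t\,e^{\mathrm i\operatorname{tr}TS}\big].\tag{17}
$$

We next bound $\mathbb E|\xi_t|$. For $V\sim\mathrm{Wishart}(\nu,I)$ and unit vectors $x,y$, the inverse Wishart moments (von Rosen, 1988) give
$$
\operatorname{Var}\big((\nu-p-1)x^TV^{-1}y\big)=\frac{(\nu-p+1)(x^Ty)^2+\nu-p-1}{(\nu-p)(\nu-p-3)}\le\frac4\nu.
$$
Since $\mathbb E\zeta_j=0$, it follows that $\mathbb E(x^T\zeta_jy)^2\le C/\nu$ and $\mathbb E\|\zeta_jy\|_2^2\le Cp/\nu$. Conditioning on one $\zeta_j$ at a time, the random variable that replaces (16) has $L^2$ norm at most
$$
C\nu^{-1/2}(p/\nu)^{(k-1)/2}\le C\sqrt p/\nu,
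$$
where we used $k\ge2$. The last term of (15) gives a constant multiple of $\operatorname{tr}(D_lW_l\zeta_1\cdots W_l\zeta_{K+1}U_l/\nu)$. We have $\mathbb E\|U_l/\nu\|_F^2\le Cp$, so by the Cauchy–Schwarz inequality this has $L^1$ norm at most $Cp(p/\nu)^{(K+1)/2}$. Multiplying by $n_l\le q$ and summing,
$$
\mathbb E|\xi_t|\le C\sqrt p+Cqp(p/q)^{(K+1)/2}\le C\sqrt p.
$$
The last step uses $qp\le q^2$, $\ p/q\le q^{-\delta/(1+\delta)}$, and the choice of $K$.

Realize the Wishart matrices for all $t$ from the same Gaussian variables, and write $S_t$ for $S$. By (17), the signed measure $\int_0^t\mathbb E[\xi_{u}\mathbf 1\{S_{u}\in\cdot\}]\,du$ has Fourier transform $\varphi_t-\varphi_0$. It therefore equals the difference between the distributions of $S_t$ and $S_0$, and its total mass is at most $Ct\sqrt p$. For $t=2c/\sqrt p$ with $c$ small, the two distributions are within total variation distance $1/4$.

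Finally, take $\Theta_0=\Theta(0)$ and $\Theta_1=\Theta(t)$. Let $\pi_0$ and $\pi_1$ give $\Psi$ the spectra constructed at times $0$ and $t$, with Haar-distributed eigenvectors. Under either hypothesis, $Y$ given $S$ is uniform on $\{Y:Y^TY=S\}$. Hence the distance between the distributions of $Y$ equals that between the distributions of $S$. The last claim is Le Cam's two-point bound. ∎

If $\Psi$ were known, the statistic $v^TSv$ would separate these two feature graphs with vanishing error. Its mean changes by order $q/\sqrt p$, while its standard deviation is of order $\sqrt q$. The obstruction is therefore due to the unknown sample graph.

To summarize, fix $\kappa\ge3$ and $d\ge3$, and let $0\preceq\Psi\preceq I$. For $C\log p\le q\le cp$, Theorems 6 and 7 show that the weakest recoverable edges have weight of order $\sqrt{\log p/q}$, whether or not $\Psi$ is known. For $q\ge p^{1+\delta}$ and unknown $\Psi$, Theorem 8 shows that their weight is at least of order $p^{-1/2}$.

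## 6. Conclusion

We showed that the two graphs of a Kronecker-sum model can be separated exactly. CoGLasso estimates the feature graph from one data matrix by a convex program in which the sample graph does not appear. When features are at least as numerous as effective samples, it attains the Frobenius rate of an oracle that knows the sample graph. For recovering bounded-degree graphs, the boundary of oracle performance lies at $q=p^{1+o(1)}$.

Several questions remain. Our constants depend on the spectral bound $\kappa$ for the feature graph. For growing degree, Theorem 6 exceeds the row-wise rate implied by Theorem 7 by a factor of $\sqrt{d\log(ed)}$. For $q\ge p^{1+\delta}$, we have not proved an upper bound matching the $p^{-1/2}$ barrier, and the corresponding boundary for the Frobenius norm is not determined. Our results are theoretical, and the numerical comparison of CoGLasso with likelihood methods remains to be done.
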